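# A Short Proof of the Comparison between Expected and Observed Fisher Information in Covariance Estimation

Claude

*Autonomous unpublished manuscript*

# Abstract

The covariance matrix of a maximum likelihood estimate (MLE) is usually approximated by inverting either the expected or the observed Fisher information matrix (FIM). The main theorem of Cao (2013) says that the first choice has asymptotically no greater mean squared error in each entry, and strictly smaller error under a variance condition. We give a short proof that keeps the setting of independent, non-identically distributed data and a vector parameter. It uses one Taylor formula and the Pythagorean theorem.

The proof yields the strict inequality in full. It yields the non-strict inequality except when both mean squared errors are $o(1/n)$ along a subsequence. This exception is absent from the original statement but cannot be removed: in a Gaussian regression model, the ratio of the observed-FIM error to the expected-FIM error tends to $2/3$.

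# Chapter 1. Introduction

We first recall the theorem and the related work, and then describe what makes the present proof shorter.

## 1.1 Motivation

Let $\hat\theta$ be the MLE from $n$ independent observations. Let $\hat F$ and $\hat H$ be the expected and observed FIM, each divided by $n$ and evaluated at $\hat\theta$. For a fixed entry $(r,s)$, put

$$
c_n=n[\operatorname{cov}\hat\theta]_{rs},\qquad
M_F=E\big([\hat F^{-1}]_{rs}-c_n\big)^2,\qquad
M_H=E\big([\hat H^{-1}]_{rs}-c_n\big)^2 .
$$

Theorem 1 of Cao (2013) asserts that, under regularity conditions labeled A1–A8,

$$
\liminf_{n\to\infty} M_H/M_F\ \ge\ 1, \tag{1.1}
$$

and that a further condition, A9, makes the inequality strict. The result runs against the customary preference for the observed FIM, so it is useful to have a proof that can be checked quickly.

## 1.2 Literature review

Efron and Hinkley (1978) support the observed FIM when the target is the variance conditional on an ancillary statistic. Lindsay and Li (1997) support it when the target is the realized squared error. For the unconditional target $c_n$, Cao and Spall (2009) obtain the opposite preference with a scalar parameter, and Cao (2013) treats vector parameters.

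Cao's argument uses the cumulant notation of McCullagh (1987) and rests on five lemmas. These expand the MLE, expand each inverse matrix by proposing a formula and multiplying it out, approximate the covariance, and bound several cross terms. Jiang (2021) extends the comparison to confidence levels, taking those lemmas as given. We know of no shorter published proof.

Two ideas below come from earlier work. The decisive orthogonality between the score and the residual of the Hessian is the one Cao uses, following Lindsay and Li. The method for substituting an efficient estimate into a statistic whose mean is free of the parameter is that of Pierce (1982); it also underlies the moment tests of Newey (1985). We prove the form that we need.

## 1.3 New approach

First, we expand the *difference* between the observed and expected FIM. This difference has mean zero under every parameter value, so substituting the MLE simply removes its projection on the score. The orthogonality thus appears directly, with no need to compute two cumulant expansions and match their coefficients.

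Second, we compare *root* mean squared errors. The triangle inequality then disposes of the remainders, and their products with the leading terms never have to be examined.

# Chapter 2. Theoretical Analysis

Sections 2.1 and 2.2 fix the notation and conditions. The whole proof is in Sections 2.3 and 2.4.

## 2.1 Notation

The observations $X_i$ are independent, with density or mass functions $p_i(x,\theta)$; mixed discrete and continuous components are allowed. The true parameter $\theta^*$ is interior to $\Theta\subseteq\mathbb R^p$. With $l_i=-\log p_i(X_i,\theta)$, define

$$
g(\theta)=\frac1n\sum_{i=1}^n\nabla l_i,\qquad
H(\theta)=\frac1n\sum_{i=1}^n\nabla^2 l_i,\qquad
F(\theta)=E_\theta H(\theta).
$$

A hat means evaluation at $\hat\theta$, and a star means evaluation after any differentiation at $\theta^*$. We write $E=E_{\theta^*}$ and $\|V\|=(E|V|^2)^{1/2}$, and usually suppress the index $n$. Set

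$$
K=(F^*)^{-1},\qquad Z=\sqrt n\,g^*,\qquad \delta=\sqrt n(\hat\theta-\theta^*).
$$

For the fixed entry $(r,s)$, let

$$
D(\theta)=\big[K\{H(\theta)-F(\theta)\}K\big]_{rs},\qquad W=\sqrt n\,D^*,
$$

$$
Y=W-E[WZ^T]KZ,\qquad \sigma_n^2=EY^2 .
$$

Since $EZ=0$ and $E[ZZ^T]=K^{-1}$ (condition C1 below), $Y$ is the least squares residual of $W$ on $Z$. In particular,

$$
EY=0,\qquad E[YZ]=0. \tag{2.1}
$$

As (1.1) presupposes, the two inverses and $c_n$ are taken to be defined for large $n$. In ratios, $0/0=1$ and $x/0=\infty$ for $x>0$.

## 2.2 Conditions

We use the following parts of Cao's conditions, with the original labels in parentheses.

**C1** (A1, A2). Each $l_i$ has four continuous derivatives and $F$ has two derivatives. The integrals $\int p_i$ and $\int(\nabla^2l_i)p_i$ may be differentiated under the integral sign. The usual identities $E\nabla l_i^*=0$ and $E[ZZ^T]=F^*$ hold.

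**C2** (A3, A4). $F^*$ converges to a positive definite matrix, and the matrices $\partial_jF^*$ and $E\,\partial_jH^*$ are bounded in $n$.

**C3** (A5). The entries of $g^*$, $H^*$ and $\partial_jH^*$ have variance $O(1/n)$.

**C4** (A4, A6 and Cao's equation (1.3)). We have $\delta=O_p(1)$, and $\hat g=0$ with probability tending to one. The second derivatives of $g$, $H$ and $F$ are $O_p(1)$ at intermediate points between $\theta^*$ and $\hat\theta$.

**C5** (A7). A higher-order term that tends to zero in probability has expectation tending to zero. We need this only for $R_F^2$, $R_H^2$ and $\varepsilon_n n|R_0|^2$. Here $R_0,R_F,R_H$ are the remainders in Lemma 1, and $\varepsilon_n$ is any nonrandom sequence tending to zero.

The condition for strictness is unchanged.

**A9.** For each entry at which $\hat F^{-1}$ and $\hat H^{-1}$ differ for infinitely many $n$, we have $\liminf\sigma_n^2>0$.

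Writing $Y$ as a sum over the independent observations shows that $\sigma_n^2$ is exactly the average variance displayed in Cao's A9.

Some of the original conditions are worded informally, and C1–C5 state them in the sense in which the original proof operates. That proof takes A5 to give normal limits under $\sqrt n$ scaling, which together with the Lindeberg condition implies C3. It invokes C4 at the start of its Lemma 1 and after its equations (2.8), (2.12) and (2.23).

Condition A7 must be confined to terms arising in the expansions. It cannot cover arbitrary sequences, as $1_{B_n}/P(B_n)$ with $0<P(B_n)\to0$ shows. Our three remainders are $\sqrt n$ times those in Cao's (2.7), (2.16) and (2.25). The factor $\varepsilon_n n$ is allowed by the wording of A7, although the original proof does not make that particular application. The remark after our proof explains its role.

## 2.3 Preliminary results

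**Lemma 1**

Under C1–C4, there is a bounded nonrandom vector $b=b_n$ such that

$$
\begin{aligned}
\delta&=-KZ+R_0,\\
\sqrt n\,[\hat F^{-1}-K]_{rs}&=b^TZ+R_F,\\
\sqrt n\,[\hat H^{-1}-K]_{rs}&=b^TZ-Y+R_H,
\end{aligned}
$$

where $R_0$, $R_F$ and $R_H$ are $O_p(n^{-1/2})$.

*Proof*: Write $\doteq$ for equality up to $O_p(n^{-1/2})$. Let $f$ be $D$ or an entry of $g$, $H$ or $F$. Taylor's theorem and C4 give $\sqrt n(\hat f-f^*)\doteq(\nabla f^*)^T\delta$, and C3 gives $\nabla f^*\doteq E\nabla f^*$. Hence

$$
\sqrt n(\hat f-f^*)\doteq(E\nabla f^*)^T\delta. \tag{2.2}
$$

Applied to $g$, this reads $-Z\doteq F^*\delta$, which is the first claim.

Next, differentiate $F=n^{-1}\sum_i\int(\nabla^2l_i)p_i$, using $\partial_jp_i=-p_i\,\partial_jl_i$. Because the observations are independent and their scores have mean zero,

$$
E\,\partial_jH^*-\partial_jF^*=\frac1n\sum_iE\big[\nabla^2l_i^*\,\partial_jl_i^*\big]=E\big[\sqrt n(H^*-F^*)Z_j\big].
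$$

Thus $E\nabla D^*=E[WZ]$, and (2.2) applied to $D$ gives

$$
\sqrt n\,\hat D\doteq W-E[WZ^T]KZ=Y. \tag{2.3}
$$

It remains to pass to inverses. Let $P$ and $Q$ be any two of $\hat H$, $\hat F$ and $F^*$. By (2.2), C2 and C3, $P\doteq Q\doteq F^*$, and so $P^{-1}\doteq Q^{-1}\doteq K$. Therefore

$$
\sqrt n(P^{-1}-Q^{-1})=-P^{-1}\sqrt n(P-Q)\,Q^{-1}\doteq-K\sqrt n(P-Q)K. \tag{2.4}
$$

For $(P,Q)=(\hat F,F^*)$, equations (2.4) and (2.2) give the second claim, with $b^TZ=\sum_j[K(\partial_jF^*)K]_{rs}(KZ)_j$. The vector $b$ is bounded by C2. For $(P,Q)=(\hat H,\hat F)$, the $(r,s)$ entry on the right of (2.4) is $-\sqrt n\hat D\doteq-Y$, which gives the third claim. □

## 2.4 Main results

**Theorem 1**

Assume C1–C5. For every entry $(r,s)$,

$$
nM_F=O(1),\qquad nM_H=nM_F+\sigma_n^2+o(1). \tag{2.5}
$$

Moreover:

**(a)** Inequality (1.1) holds unless $nM_F$ and $nM_H$ both tend to zero along a common subsequence.

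**(b)** If $\liminf\sigma_n^2>0$, then (1.1) holds strictly.

**(c)** Under A9, (1.1) holds for every entry without exception. It is strict for every entry at which the two estimates differ for infinitely many $n$.

*Proof*: Put $\beta_n=\sqrt n(K_{rs}-c_n)$ and $L=\beta_n+b^TZ$. By Lemma 1, the two estimation errors, multiplied by $\sqrt n$, are $L+R_F$ and $L-Y+R_H$. By C5, $\|R_F\|$ and $\|R_H\|$ tend to zero. By (2.1), $E[LY]=0$. The triangle inequality and the Pythagorean theorem give

$$
\sqrt{nM_F}=\|L\|+o(1),\qquad
\sqrt{nM_H}=\sqrt{\|L\|^2+\sigma_n^2}+o(1). \tag{2.6}
$$

If (1.1) fails, then $M_H\le\rho^2M_F$ along a subsequence, for some $0<\rho<1$. Along it, (2.6) gives

$$
(1-\rho)\sqrt{nM_F}\le\sqrt{nM_F}-\sqrt{nM_H}\le o(1).
$$

So both $nM_F$ and $nM_H$ tend to zero there, which proves (a).

Next we bound $\beta_n$. Lemma 1 and C5 give $\varepsilon_n n\|R_0\|^2\to0$ for every sequence $\varepsilon_n\to0$, which forces $n\|R_0\|^2=O(1)$. Since $\operatorname{cov}(KZ)=K$, the Cauchy–Schwarz inequality yields

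$$
n\operatorname{cov}\hat\theta=\operatorname{cov}(-KZ+R_0)=K+O(n^{-1/2}).
$$

Thus $\beta_n$ and $\|L\|$ are bounded. Also $\sigma_n\le\|W\|=O(1)$ by C3. Squaring (2.6) now gives (2.5).

By (2.5), if $\liminf\sigma_n^2>0$, then $n(M_H-M_F)$ eventually exceeds a positive constant while $nM_F$ stays bounded. This proves (b). Under A9, each entry either falls under (b) or has $M_H=M_F$ for all large $n$. This proves (c). □

*Remark*: The application of A7 to $R_0$ serves only to bound $\beta_n$, and part (a) does not use it. The bound is necessary for strictness, because (2.6) gives $M_H/M_F\to1$ along any subsequence on which $|\beta_n|\to\infty$. Cao's Lemma 4 provides only $\beta_n=o(\sqrt n)$, so the original argument leaves this step open.

# Chapter 3. Analytical Study

The last step of Cao's (2.39) divides an $o(1)$ term by $nM_F$, which may itself tend to zero. We show that (1.1) can then fail, so that no proof can remove the exception in Theorem 1(a).

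## 3.1 Example—Linear regression with random covariates

Let $(x_i,y_i)$ be i.i.d., with

$$
x_i\sim N(0,I_3),\qquad v_i=(1,x_i^T)^T,\qquad y_i\mid x_i\sim N(\theta^Tv_i,1).
$$

Take $\theta^*=0$, and let $\Theta$ be the closed unit ball of $\mathbb R^4$. (A bounded $\Theta$ meets the global domination requirement in A1.) For all $\theta$, we have $H=n^{-1}\sum_iv_iv_i^T$ and $F=I$. We study the intercept entry $(1,1)$.

*The observed FIM.* We have $[H^{-1}]_{jj}=n/d_j^2$, where $d_j$ is the distance from column $j$ of the $n\times4$ design matrix to the span of the other columns. For $j\ge2$, $d_j^2\sim\chi^2_{n-3}$. For $j=1$, that span is a uniformly distributed three-dimensional subspace, so rotation invariance gives

$$
[H^{-1}]_{11}\sim1+T,\qquad T=\chi_3^2/\chi^2_{n-3},
$$

with independent numerator and denominator. Consequently,

$$
ET=\frac3{n-5},\qquad ET^2=\frac{15}{(n-5)(n-7)}.
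$$

These distributions also show that $\operatorname{tr}H^{-1}$, and hence $H^{-1}$, is bounded in every $L^m$, $m<\infty$, as $n\to\infty$. So are $Z$ and $\sqrt n(H-I)$, which are normalized sums of centered i.i.d. terms having all moments.

*The target.* The unconstrained least squares estimate $\tilde\theta$ satisfies $\sqrt n\,\tilde\theta=-H^{-1}Z$. Given the covariates, this is $N(0,H^{-1})$, so $n\operatorname{cov}\tilde\theta=EH^{-1}$. The MLE equals $\tilde\theta$ when $|\tilde\theta|\le1$, so in all cases $|\hat\theta-\tilde\theta|\le2|\tilde\theta|^5$. Thus $\sqrt n(\hat\theta-\tilde\theta)$ is $O(n^{-2})$ in every $L^m$, and $c_n=1+ET+O(n^{-2})$.

*The two errors.* It follows that

$$
n^2M_F=n^2(1-c_n)^2\to9,\qquad n^2M_H=n^2\operatorname{var}T+O(n^{-2})\to6 .
$$

Therefore $M_H/M_F\to2/3$.

*The conditions.* The model satisfies C1–C5 and the original A1–A8.

- Gaussian tails and the boundedness of $\Theta$ give the domination in A1.
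- The log-likelihood is quadratic, $F$ is constant, and the summands are i.i.d. with all moments. This gives A2–A6, A8 and C1–C3, and the description of $\hat\theta$ above gives C4. The Lindeberg condition is understood as vacuous for nonrandom derivatives, as it must also be in Cao's signal-plus-noise example.
- For A7 and C5, note that $b=0$ and $Y=\sqrt n[H-I]_{rs}$. The remainders are $R_F=0$ and

$$
R_H=\sqrt n\,[H^{-1}(H-I)^2]_{rs},\qquad R_0=H^{-1}(H-I)Z+\sqrt n(\hat\theta-\tilde\theta).
$$

Each remainder is $O(n^{-1/2})$ in every $L^m$. Hölder's inequality therefore justifies every application of A7 made here or in the original proof. Condition A9 fails at the entry $(1,1)$, since $H_{11}=1$ gives $\sigma_n=0$ although the two estimates differ.

# Chapter 4. Conclusions and Future Work

To first order, the error of the inverse expected FIM is an affine function of the score. The inverse observed FIM has the same error plus a centered term orthogonal to the score, which adds $\sigma_n^2/n$ to its mean squared error. This proves Cao's theorem apart from the degenerate case excluded in Theorem 1(a), where the original non-strict assertion is false in general.

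In that case, higher-order terms decide the comparison. It would be of interest to characterize the models in which they favor the expected FIM.

# References

Cao, X. (2013). *Relative Performance of Expected and Observed Fisher Information in Covariance Estimation for Maximum Likelihood Estimates*. Ph.D. dissertation, Johns Hopkins University. arXiv:1305.1056.

Cao, X. and Spall, J. C. (2009). Preliminary results on relative performance of expected and observed Fisher information. *Proceedings of the 48th IEEE Conference on Decision and Control*.

Efron, B. and Hinkley, D. V. (1978). Assessing the accuracy of the maximum likelihood estimator: Observed versus expected Fisher information. *Biometrika*, 65, 457–487.

Jiang, S. (2021). Relative performance of Fisher information in interval estimation. arXiv:2107.04620.

Lindsay, B. G. and Li, B. (1997). On second-order optimality of the observed Fisher information. *Annals of Statistics*, 25, 2172–2199.

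McCullagh, P. (1987). *Tensor Methods in Statistics*. Chapman and Hall.

Newey, W. K. (1985). Maximum likelihood specification testing and conditional moment tests. *Econometrica*, 53, 1047–1070.

Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. *Annals of Statistics*, 10, 475–478.
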